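\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{indentfirst}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
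\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{A Short Proof of the Error Bound for\\ Decentralized Convolutional Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the estimation error bound of Li, Zhao and Yuan for decentralized convolutional rank regression, including the linear convergence of the consensus ADMM on which it rests. The optimization argument uses the fact that, at a consensus point, subgradients of the $\ell_1$ penalty can be redistributed among the nodes. The statistical argument needs one deviation inequality for the loss and no concentration of its Hessian. It shows that every node can attain the rate $\sqrt{s\log(pN)/N}$, whatever the number of nodes and however small the bandwidths. We do not use the global strong convexity assumed in the original statement, which no kernel satisfies. Fixed designs and high-dimensional random designs are both covered.
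\end{abstract}

\section{Introduction}

Regression data are often held at sites that can communicate only with their neighbors, and the noise is often heavy-tailed. Rank regression handles such noise well in high dimensions \citep{wang2020}, and the convolutional rank regression (CRR) of \citet{zhou2024} smooths its loss while keeping it convex. \citet{li2026} fit the $\ell_1$-penalized CRR over a network by a generalized consensus ADMM. Their main result, Theorem~2, bounds the error at each node by a statistical term plus a geometrically decreasing term. The second term comes from their Theorem~1. This paper proves both theorems.

Linear convergence of consensus ADMM for smooth, strongly convex objectives is due to \citet{shi2014}. \citet{chang2015} treated the linearized version, with a linear rate when the nonsmooth term is absent. Related results for sparse estimators appear in \citet{liu2022} and \citet{chen2025}. The difficulty with an $\ell_1$ penalty is that the primal error no longer determines the dual error. The general remedy is an error bound in the sense of \citet{luo1992}, usually obtained through metric subregularity \citep{latafat2019}. The closest recent argument, by \citet{yuan2026} for Proximal-Tracking, derives this property from strong convexity, Robinson's theorem on polyhedral multifunctions and Hoffman's bound. \citet{alghunaim2019} showed, for a different algorithm, that a penalty common to all nodes permits a global linear rate.

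On the statistical side, \citet{zhou2024} analyzed CRR for bounded fixed designs. \citet{cai2025} treated random designs by proving local restricted strong convexity of the empirical loss, under a lower bound on the bandwidth. For Lipschitz losses there is an older route that needs curvature only of the expected loss \citep{vandegeer2008,belloni2011}.

Our proof makes two simplifications. First, we write down an optimal multiplier close to the current one by sliding the current subgradient inside the cube $[-1,1]^{m\times p}$ (Lemma~\ref{lem:slide}). In the fixed design of \citet{li2026}, these few lines replace the theory of error bounds, and the convergence proof cites no outside result. Second, we take the older statistical route, adapted to pairwise losses by the averaging device of \citet{hoeffding1963} as used by \citet{clemencon2008}. These statistical tools are not ours. Their advantage here is that the CRR loss is $1$-Lipschitz for every bandwidth, so no Hessian concentration, covering argument or expansion around an initial estimator is needed. \citet{li2026} defer their proofs to an appendix that was not in the text available to us, and we use none of their results.

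Section~2 describes the model and the algorithm. Section~3 states the theorems and compares them with the original statements, and Section~4 concludes. The proofs are in the Appendix.

\section{Decentralized convolutional rank regression}

\subsection{Notation and definitions}

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, $\|\cdot\|_{\mathrm{op}}$ is the spectral norm, and $\|\cdot\|_1$ is the sum of the absolute entries. For $\bB\in\R^{m\times p}$,
\begin{equation}\label{eq:subdiff}
\partial\|\bB\|_1=\{\bZ\in[-1,1]^{m\times p}:\ \langle\bZ,\bB\rangle=\|\bB\|_1\}.
\end{equation}
The vector of ones in $\R^m$ is denoted by $\one$.

\subsection{Distributed data and the smoothed rank loss}

There are $N=mn$ observations from the model $y_i=\bx_i^\top\bb^*+\varepsilon_i$, where $\bb^*\in\R^p$ has support $\cS$ of size $s\ge1$. Node $l\in\{1,\dots,m\}$ holds the $n\ge2$ observations indexed by $\mathcal I_l$. The network has adjacency matrix $\bW$, degree matrix $\bD$, Laplacian $\bL=\bD-\bW$ and neighborhoods $\mathcal N(l)$.

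For a symmetric density $K$, let $l_h(u)=\int|u-hz|K(z)\,dz$. This function is even and convex, with $|l_h'|\le1$ and $l_h''(u)=2K(u/h)/h$. Write $\bd_{ij}=\bx_i-\bx_j$ and $\xi_{ij}=\varepsilon_i-\varepsilon_j$, and let $\operatorname{ave}_l$ be the average over ordered pairs $i\ne j$ in $\mathcal I_l$. With bandwidth $h_l>0$ at node $l$, put
\[
f^{(l)}(\bb)=\operatorname{ave}_l\, l_{h_l}(y_i-y_j-\bd_{ij}^\top\bb),
\qquad
\bA_l^\top\bA_l=\operatorname{ave}_l\,\bd_{ij}\bd_{ij}^\top .
\]
For $\lambda>0$, the network solves
\begin{equation}\label{eq:problem}
\min_{\bb\in\R^p}\ F(\bb)+\lambda\|\bb\|_1,
\qquad F=\frac1m\sum_{l=1}^m f^{(l)} .
\end{equation}
Since $F\ge0$, the set of minimizers is nonempty and compact.

\subsection{Generalized consensus ADMM optimization}

Let $\tau,\rho_l>0$ and $\omega_l=1/(\rho_l+\tau|\mathcal N(l)|)$, and let $\mathcal M_a$ denote soft thresholding at level $a$. Start from $\bp_0^{(l)}=\zero$ and arbitrary $\bb_0^{(l)}$. The updates (8) and (10) of \citet{li2026} are
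\begin{align}
\bp_{t+1}^{(l)}&=\bp_t^{(l)}+\tau\sum_{k\in\mathcal N(l)}(\bb_t^{(l)}-\bb_t^{(k)}),\label{eq:dual}\\
\bb_{t+1}^{(l)}&=\mathcal M_{\lambda\omega_l}\Big\{\omega_l\Big(\rho_l\bb_t^{(l)}-\nabla f^{(l)}(\bb_t^{(l)})-\bp_{t+1}^{(l)}+\frac\tau2\sum_{k\in\mathcal N(l)}(\bb_t^{(l)}+\bb_t^{(k)})\Big)\Big\}.\label{eq:primal}
\end{align}
Their displayed objective has the penalty weight $m\lambda$, but the weight in these updates is $\lambda$, as in \eqref{eq:problem}. The edge multipliers start at zero and satisfy $\bu_{t+1}^{(lk)}=\bu_t^{(lk)}+\frac\tau2(\bb_t^{(l)}-\bb_t^{(k)})$.

\section{Theoretical properties}

The constants in the following assumptions do not depend on $N$ or $l$.

\begin{assumption}\label{as:graph}
The network is undirected and connected, and has no self-loops.
\end{assumption}

\begin{assumption}\label{as:kernel}
The kernel $K$ is a continuous, bounded, strictly positive, symmetric density with a finite first moment.
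\end{assumption}

\begin{assumption}\label{as:data}
The $\bx_i$ are deterministic or, more generally, independent. The errors are independent of each other and of the covariates, and are identically distributed within each node. At every node:
\begin{enumerate}[(i)]
\item the density $g$ of $\xi_{ij}$ satisfies $|g(u)-g(u')|\le L_1|u-u'|^{\alpha}$ for some $\alpha\in(0,1]$, and $g\ge\mu_1>0$ on $[-\delta_1,\delta_1]$ for some $\delta_1>0$;
\item $\|\bx_i\|_\infty\le M$;
\item for some $\psi>0$ and all $\bv$ in the cone $\mathcal C_\cS=\{\bv:\|\bv_{\cS^c}\|_1\le3\|\bv_\cS\|_1\}$,
\[
\psi\,\E\operatorname{ave}_l|\bd_{ij}^\top\bv|^{2+\alpha}\le\big(\E\operatorname{ave}_l|\bd_{ij}^\top\bv|^{2}\big)^{1+\alpha/2}.
\]
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:eigen}
The bandwidths satisfy $h_l\le\bar h$, and the eigenvalues of
$\bSig_l=\E\operatorname{ave}_l\, l_{h_l}''(\xi_{ij})\bd_{ij}\bd_{ij}^\top$ lie in $[d_0^{-1},d_0]$.
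\end{assumption}

\begin{remark}\label{rem:assumptions}
\citet{li2026} work with a fixed design and take the $h_l$ to be convergence rates, which are bounded. In that setting the conditions above follow from their Assumptions 1--4. Their Assumptions 5 and 6 are not needed. Their Assumption~4 also requires $l_h''\ge\kappa>0$ on all of $\R$. This is impossible because $\int l_h''=2$, so we keep only its consequence $K>0$. Our assumptions hold, for example, for a Gaussian kernel, Cauchy errors and independent random signs as covariates, with any $p$.

In a fixed design, $\bSig_l$ is a multiple of $\bA_l^\top\bA_l$, whose rank is less than $n$. Assumption~\ref{as:eigen} then forces $\bA_l^\top\bA_l\succ\zero$ and $p<n$. We allow random designs so that $p\gg N$ is covered too.
\end{remark}

Let $\Lambda_l$ satisfy $\nabla^2f^{(l)}\preceq\Lambda_l\bI$ everywhere; one choice is $\Lambda_l=2h_l^{-1}\|\bA_l\|_{\mathrm{op}}^2\sup K$.

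\begin{theorem}[Linear convergence]\label{thm:linear}
Let Assumptions \ref{as:graph} and \ref{as:kernel} hold, and suppose that
\begin{equation}\label{eq:step}
\rho_l>\tfrac12\Lambda_l-\tfrac\tau2\lambda_{\min}(\bD+\bW),\qquad l=1,\dots,m .
\end{equation}
For any data and any starting point, there are a minimizer $\bb_{\mathrm{opt}}$ of \eqref{eq:problem} and constants $\theta<\infty$ and $\gamma\in(0,1)$ such that
\[
\max_l\|\bb_T^{(l)}-\bb_{\mathrm{opt}}\|_2\le\theta\gamma^T\qquad\text{for all }T\ge0 .
\]
The multipliers $\bp_T^{(l)}$ and $\bu_T^{(lk)}$ converge to optimal multipliers at the rate $O(\gamma^T)$.
\end{theorem}

The step-size condition printed in \citet{li2026} involves a quantity $c_l$ that does not occur in the algorithm. Condition \eqref{eq:step} has the same form, and it holds whenever $\rho_l\bI$ dominates the Hessian, which is how they prescribe $\rho_l$.

In their fixed design, the proof gives a factor $\gamma$ that depends only on the network, $\tau$, the $\rho_l$, the $\Lambda_l$ and $\kappa\min_l\lambda_{\min}(\bA_l^\top\bA_l)$. Here $\kappa>0$ need only bound $l_{h_l}''$ from below on a compact set of residuals. This $\kappa$ takes the place of their global constant, and it depends on the data.

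\begin{theorem}[Estimation error]\label{thm:main}
Let Assumptions \ref{as:graph}--\ref{as:eigen} and \eqref{eq:step} hold. There is a constant $c>0$, depending only on $K$ and the constants in the assumptions, with the following property. If
\[
\lambda\ge20M\sqrt{\frac{\log(pN)}{N}}\qquad\text{and}\qquad\sqrt s\,\lambda\le c,
\]
then, with probability at least $1-4/N$, for all $l$ and all $T\ge0$,
\begin{equation}\label{eq:main}
\|\bb_T^{(l)}-\bb^*\|_2\le13d_0\sqrt s\,\lambda+\theta\gamma^T ,
\end{equation}
where $\theta$ and $\gamma$ are the constants of Theorem~\ref{thm:linear}.
\end{theorem}

To recover Theorem~2 of \citet{li2026}, let $a_{N,l}$ be the rate of the initial estimator at node $l$ and make their choices
\[
h_l=a_{N,l},\qquad
\lambda=\lambda_N=C_0\Big\{\sqrt{\frac{\log N}{N}}+\max_l a_{N,l}\sqrt{\frac{s\log N}{n}}\Big\}.
\]
In their fixed design $p<N$, so any $C_0\ge29M$ meets the lower bound on $\lambda$. Then \eqref{eq:main} becomes
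\[
\|\bb_T^{(l)}-\bb^*\|_2\le13d_0C_0\Big\{\sqrt{\frac{s\log N}{N}}+\max_l a_{N,l}\sqrt{\frac{s^2\log N}{n}}\Big\}+\theta\gamma^T .
\]
This is their bound. As in their discussion of it, $\gamma$ is the contraction factor of the algorithm, and their $O_p$ symbol absorbs the constant $\theta$. With a larger $C_0$, the same bound holds for random designs with $p$ polynomial in $N$. For larger $p$, \eqref{eq:main} applies with $\log(pN)$ in place of $\log N$. The smallest admissible $\lambda$ removes the term in $a_{N,l}$ altogether.

\begin{remark}[The condition $\sqrt s\lambda\le c$]\label{rem:small}
This condition holds for large $N$ whenever the asserted rate tends to zero. If the global bound $l_h''\ge\kappa$ is formally granted, the quadratic lower bound of Lemma~\ref{lem:curv} holds on all of $\R^p$ with a different constant, and our proof does not need the condition.

For actual kernels it is necessary, up to the value of $c$. A minimizer with $k$ nonzero entries satisfies $\lambda\sqrt k\le\|\nabla F\|_2\le\max_l\|\bA_l\|_{\mathrm{op}}$, and the right side is bounded in a fixed design by \eqref{eq:second}. Once $\sqrt s\lambda$ exceeds this bound, $k<s$. The error is then at least $\min_{j\in\cS}|\beta_j^*|$, which may be arbitrarily large.
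\end{remark}

\begin{remark}[The constant $\theta$]\label{rem:theta}
In Theorem~\ref{thm:main} one has $\theta=O_p(1)$ for a fixed design on a fixed network, if $1\lesssim\tau\lesssim\rho_1\asymp\dots\asymp\rho_m$ and the initial errors are $O_p(1)$. This is checked at the end of Appendix~\ref{app:linear}. If $m\to\infty$, then $\theta$ cannot be omitted in general. One randomly chosen node may start arbitrarily far away without affecting the nodewise rates $a_{N,l}$, and on a complete graph its error reaches all other nodes in one step.
\end{remark}

\begin{remark}[Support recovery]
We do not claim the separate support recovery result, Theorem~3 of \citet{li2026}. It assumes irrepresentability at each node, and for actual kernels this is not enough.

Take $m=2$, $h_l=1$, $\bb^*=(1,1,0)^\top$, and Gaussian kernel and errors. Let the covariates be $(3z_1,z_2,2z_1+z_3)$ at one node and $(z_1,3z_2,2z_2+z_3)$ at the other, with $(z_1,z_2,z_3)$ running equally often through $\{\pm1\}^3$. Then $\bSig_{l,\cS^c\times\cS}\bSig_{l,\cS\times\cS}^{-1}$ equals $(2/3,0)$ or $(0,2/3)$, but it equals $(3/5,3/5)$ for the average $\bar\bSig$. With $\lambda=\lambda_N$, Theorem~\ref{thm:main} and a Taylor expansion give $\nabla F(\bb_{\mathrm{opt}})=\bar\bSig(\bb_{\mathrm{opt}}-\bb^*)+o_p(\lambda)$. With probability tending to one, the first two coordinates of this gradient equal $-\lambda$. If $\beta_{\mathrm{opt},3}=0$, the third is $-6\lambda/5+o_p(\lambda)$, which contradicts optimality. So the third variable is selected with probability tending to one.
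\end{remark}

\section{Conclusion}

The error bound for decentralized CRR follows from two properties of the problem. All nodes share one $\ell_1$ penalty, so a nearby optimal multiplier can be constructed explicitly. The loss is Lipschitz uniformly in the bandwidth, so the statistical analysis needs curvature only in expectation. We have not determined the sharp dependence of $\gamma$ on $N$ and on the network.

\appendix

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\begin{lemma}\label{lem:slide}
Let $\hat\bB\in\R^{m\times p}$ have equal rows, and let $\hat\bZ\in\partial\|\hat\bB\|_1$. For every $\bZ\in[-1,1]^{m\times p}$ there is $\bZ'\in\partial\|\hat\bB\|_1$ such that
\[
\one^\top\bZ'=\one^\top\hat\bZ\qquad\text{and}\qquad\|\bZ'-\bZ\|\le\|\one^\top(\bZ-\hat\bZ)\|.
\]
\end{lemma}

\begin{proof}
Slide each column of $\bZ$ in a straight line toward $\one$ or $-\one$ until its sum equals that of the corresponding column of $\hat\bZ$. Its entries all move in the same direction, so it travels a Euclidean distance no larger than the change in its sum. The resulting matrix $\bZ'$ lies in the cube. Since $\hat\bB$ has equal rows, $\langle\bZ',\hat\bB\rangle=\langle\hat\bZ,\hat\bB\rangle=\|\hat\bB\|_1$. Now use \eqref{eq:subdiff}.
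\end{proof}

Let $\bB_t$, $\bP_t$ and $\nabla f(\bB_t)$ have rows $\bb_t^{(l)}$, $\bp_t^{(l)}$ and $\nabla f^{(l)}(\bb_t^{(l)})$. Put
\[
\bG=\operatorname{diag}(\rho_l)+\tfrac\tau2(\bD+\bW)\succeq(\min\nolimits_l\rho_l)\bI,
\qquad
\bar\bP_t=\tfrac12(\bP_{t+1}+\bP_{t+2}).
\]
Since $\operatorname{diag}(\omega_l^{-1})=\bG+\frac\tau2\bL$, the updates \eqref{eq:dual} and \eqref{eq:primal} say that
\begin{equation}\label{eq:matrix}
\bP_{t+1}=\bP_t+\tau\bL\bB_t,\qquad
\bG(\bB_{t+1}-\bB_t)+\nabla f(\bB_t)+\lambda\bZ_{t+1}+\bar\bP_t=\zero
\end{equation}
for some $\bZ_{t+1}\in\partial\|\bB_{t+1}\|_1$. In particular, $\one^\top\bP_t=\zero$.

Let $\Omega$ be the closed set of primal--dual solutions, that is, of pairs $(\hat\bB,\hat\bP)$ with
\begin{equation}\label{eq:kkt}
\bL\hat\bB=\zero,\qquad\one^\top\hat\bP=\zero,\qquad
\nabla f(\hat\bB)+\lambda\hat\bZ+\hat\bP=\zero\quad\text{for some }\hat\bZ\in\partial\|\hat\bB\|_1 .
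\end{equation}
By connectedness, $\hat\bB=\one\hat\bb^\top$, and averaging the rows shows that $\hat\bb$ solves \eqref{eq:problem}. Conversely, every solution $\hat\bb$ gives a point of $\Omega$ with $\lambda\hat\bZ=-\one\nabla F(\hat\bb)^\top$.

Let $\bL^+$ be the pseudoinverse of $\bL$. On pairs with $\one^\top\bP=\zero$ we have $\bP=\bL\bL^+\bP$, and we use the norm
\[
\|(\bB,\bP)\|_*^2=\langle\bB,\bG\bB\rangle+\tau^{-1}\langle\bP,\bL^+\bP\rangle .
\]
Set $w_t=(\bB_t,\bP_{t+1})$, and let $e_t$ be the distance from $w_t$ to $\Omega$ in this norm.

\medskip
\noindent\textbf{Step 1: the distance decreases.}
This is the usual ADMM energy estimate; compare \citet{chang2015}. Fix $\hat w=(\hat\bB,\hat\bP)\in\Omega$. Let $\bDel=\bB_{t+1}-\bB_t$, with rows $\bDel_l$, and let $\bv_l=\bb_t^{(l)}-\hat\bb$. The matrix $\bY=\nabla f(\bB_t)-\nabla f(\hat\bB)$ has rows $\bH_l\bv_l$, where $\bH_l$ is the mean of $\nabla^2f^{(l)}$ over the segment from $\hat\bb$ to $\bb_t^{(l)}$. Thus $\zero\preceq\bH_l\preceq\Lambda_l\bI$. Subtracting \eqref{eq:kkt} from \eqref{eq:matrix} gives
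\begin{equation}\label{eq:diff}
\bG\bDel+\bY+\lambda(\bZ_{t+1}-\hat\bZ)+(\bar\bP_t-\hat\bP)=\zero .
\end{equation}
Take the inner product with $2(\bB_{t+1}-\hat\bB)$. The subgradient term is nonnegative. Because $\tau\bL(\bB_{t+1}-\hat\bB)=\bP_{t+2}-\bP_{t+1}$, the first and last terms together contribute
$\|w_{t+1}-\hat w\|_*^2-\|w_t-\hat w\|_*^2+\langle\bDel,\bG\bDel\rangle$.
Completing a square, we obtain
\begin{align}
\|w_t-\hat w\|_*^2-\|w_{t+1}-\hat w\|_*^2
&\ge\langle\bDel,\bG\bDel\rangle+2\sum_l\bv_l^\top\bH_l(\bv_l+\bDel_l)\notag\\
&\ge\nu\|\bDel\|^2+2\sum_l\big\|\bH_l^{1/2}(\bv_l+\tfrac12\bDel_l)\big\|_2^2,\label{eq:energy}
\end{align}
where $\nu=\lambda_{\min}(\bG-\frac12\operatorname{diag}(\Lambda_l))$ is positive by \eqref{eq:step}. So the distance to each point of $\Omega$ is nonincreasing. Hence $e_t$ is nonincreasing and
\begin{equation}\label{eq:fejer}
\|w_{t'}-w_t\|_*\le2e_t\qquad(t'\ge t).
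\end{equation}

The primal iterates and all minimizers of \eqref{eq:problem} therefore lie in one closed ball. Since $K$ is continuous and positive, there is $\kappa>0$ such that $l_{h_l}''\ge\kappa$ at all residuals generated by this ball. Thus $\bH_l\succeq\kappa\bA_l^\top\bA_l$.

From now on, $\hat w$ is a point of $\Omega$ nearest to $w_t$, and $\lesssim$ hides constants independent of $t$. Put $\eta_t=(e_t^2-e_{t+1}^2)^{1/2}$. The left side of \eqref{eq:energy} is at most $\eta_t^2$, so $\|\bDel\|\lesssim\eta_t$ and $\|\bH_l^{1/2}\bv_l\|_2\lesssim\eta_t$. Consequently
\begin{equation}\label{eq:small}
\|\bDel\|+\|\bY\|+\max_l\|\bA_l\bv_l\|_2\lesssim\eta_t .
\end{equation}

\medskip
\noindent\textbf{Step 2: a nearby optimal multiplier.}
Summing the rows of \eqref{eq:diff} gives
\[
\lambda\one^\top(\bZ_{t+1}-\hat\bZ)=-\one^\top(\bG\bDel+\bY).
\]
Lemma~\ref{lem:slide}, applied to $\bZ_{t+1}$, therefore yields $\bZ'$ with $\lambda\|\bZ'-\bZ_{t+1}\|\lesssim\eta_t$. Put $\bP'=\hat\bP+\lambda(\hat\bZ-\bZ')$. Then $(\hat\bB,\bP')\in\Omega$, with subgradient $\bZ'$. By \eqref{eq:diff} and the identity $\bar\bP_t=\bP_{t+1}+\frac\tau2\bL\bB_{t+1}$,
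\begin{equation}\label{eq:dualbound}
\|\bP_{t+1}-\bP'\|
=\big\|\bG\bDel+\bY+\lambda(\bZ_{t+1}-\bZ')+\tfrac\tau2\bL\bB_{t+1}\big\|
\lesssim\eta_t+\|\bL\bB_t\| .
\end{equation}

\medskip
\noindent\textbf{Step 3: contraction.}
Suppose that every $\bA_l^\top\bA_l$ is positive definite, as in the fixed design of \citet{li2026}. Then \eqref{eq:small} gives $\|\bB_t-\hat\bB\|\lesssim\eta_t$, and hence $\|\bL\bB_t\|\lesssim\eta_t$. By \eqref{eq:dualbound}, $e_t\le\|w_t-(\hat\bB,\bP')\|_*\le C\eta_t$ for some $C>1$. This says that $e_{t+1}\le\gamma e_t$ with $\gamma=(1-C^{-2})^{1/2}$. In particular,
\begin{equation}\label{eq:rate}
e_T\le2\gamma^Te_0\qquad(T\ge0).
\end{equation}
By \eqref{eq:fejer} and \eqref{eq:rate}, $w_t$ converges to some $w_\infty\in\Omega$, and $\|w_T-w_\infty\|_*\le4\gamma^Te_0$. The edge multiplier $\bu_t^{(lk)}$ is half the difference of rows $l$ and $k$ of $\bL^+\bP_t$, so it converges at the same rate. This proves the theorem in this case, with
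\begin{equation}\label{eq:theta}
\theta=4e_0/(\min\nolimits_l\rho_l)^{1/2}.
\end{equation}

\medskip
\noindent\textbf{Extension to singular designs.}
It remains to prove \eqref{eq:rate} when some $\bA_l^\top\bA_l$ is singular, a case that Theorem~\ref{thm:main} needs only for random designs. We use the bound of \citet{hoffman1952}: the distance from a point to a nonempty polyhedron $\{\mathbf z:\mathbf C\mathbf z\le\mathbf b\}$ is at most the largest constraint violation times a constant depending only on $\mathbf C$.

Apply it to $\bB_{t+1}$ and the polyhedron of matrices $\bB$, with rows $\bb^{(l)}$, defined by
\[
\bL\bB=\zero,\qquad\bA_l\bb^{(l)}=\bA_l\hat\bb\ \text{ for all }l,\qquad\|\bB\|_1\le\|\hat\bB\|_1 .
\]
Its constraint matrix does not depend on $t$. Each violation is $\lesssim\eta_t+\|\bL\bB_t\|$. For the equalities this follows from \eqref{eq:small}. For the inequality, \eqref{eq:matrix} and convexity of the norm give
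\[
\lambda(\|\bB_{t+1}\|_1-\|\hat\bB\|_1)
\le-\langle\bG\bDel+\nabla f(\bB_t)+\bL\bL^+\bar\bP_t,\ \bB_{t+1}-\hat\bB\rangle
\lesssim\eta_t+\|\bL\bB_t\| .
\]
Here we used \eqref{eq:small}, the boundedness of the iterates, and $|\nabla f^{(l)}(\bb)^\top\bv|\le\|\bA_l\bv\|_2$. So the polyhedron contains a point $\bB'$ with $\|\bB_t-\bB'\|\lesssim\eta_t+\|\bL\bB_t\|$.

Since $f^{(l)}(\bb)$ depends only on $\bA_l\bb$, we have $\nabla f(\bB')=\nabla f(\hat\bB)$, and $\bB'-\hat\bB$ is orthogonal to $\nabla f(\hat\bB)$. It has equal rows, so it is also orthogonal to $\bP'$, and hence to $\bZ'$. Thus $\langle\bZ',\bB'\rangle=\|\hat\bB\|_1\ge\|\bB'\|_1$, which shows that $\bZ'\in\partial\|\bB'\|_1$ and $(\bB',\bP')\in\Omega$. With \eqref{eq:dualbound}, this gives
\begin{equation}\label{eq:eb}
e_t\lesssim\eta_t+\|\bL\bB_t\| .
\end{equation}

To remove the last term, add $J$ consecutive dual updates:
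\[
J\tau\bL\bB_t=(\bP_{t+J+1}-\bP_{t+1})-\tau\sum_{j=1}^J\bL(\bB_{t+j}-\bB_t).
\]
The first term has norm $\lesssim e_t$ by \eqref{eq:fejer}. By \eqref{eq:small}, $\|\bB_{t+j}-\bB_t\|\lesssim J(e_t^2-e_{t+J}^2)^{1/2}$. So \eqref{eq:eb} becomes
\[
e_t\le C\big\{e_t/J+J(e_t^2-e_{t+J}^2)^{1/2}\big\},
\]
with $C\ge1$ independent of $t$ and $J$. For an integer $J\ge2C$ we get $e_{t+J}^2\le(1-J^{-4})e_t^2$. This implies \eqref{eq:rate} with $\gamma=(1-J^{-4})^{1/(2J)}$. \qed

\medskip
To check Remark~\ref{rem:theta}, take the point of $\Omega$ with $\hat\bb=\bb_{\mathrm{opt}}$ and $\hat\bP=\one\nabla F(\hat\bb)^\top-\nabla f(\hat\bB)$. Then $\|\hat\bP\|^2\le\sum_l\|\bA_l\|_{\mathrm{op}}^2=O(1)$ by \eqref{eq:second}, and $\bP_1=\tau\bL(\bB_0-\hat\bB)$. Hence \eqref{eq:theta} gives $\theta=O(1+\|\bB_0-\hat\bB\|)$, which is $O_p(1)$ by Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:main}}

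Let $Q(\bv)=F(\bb^*+\bv)-F(\bb^*)$ and $\bar Q(\bv)=\E Q(\bv)$. The expectation is finite without any moment condition on the errors, because $l_h$ is Lipschitz.

\begin{lemma}\label{lem:curv}
We have $\nabla\bar Q(\zero)=\zero$. There is a constant $r_0>0$ such that $\bar Q(\bv)\ge\|\bv\|_2^2/(4d_0)$ for all $\bv\in\mathcal C_\cS$ with $\|\bv\|_2\le r_0$.
\end{lemma}

\begin{proof}
Put $q_l(u)=\E\{l_{h_l}(\xi_{ij}-u)-l_{h_l}(\xi_{ij})\}$, so that $\bar Q(\bv)=m^{-1}\sum_l\E\operatorname{ave}_lq_l(\bd_{ij}^\top\bv)$. Since $\xi_{ij}$ is symmetric, $q_l$ is even, which gives the first claim.

The function $q_l''(u)=2\int K(z)g(u+h_lz)\,dz$ is $\alpha$-H\"older with constant $2L_1$. By Taylor's formula, $q_l(u)\ge\frac12q_l''(0)u^2-L_1|u|^{2+\alpha}$. Also $q_l''(0)\ge b:=2\mu_1\int_{|z|\le\delta_1/\bar h}K(z)\,dz>0$, so
\begin{equation}\label{eq:second}
\E\operatorname{ave}_l|\bd_{ij}^\top\bv|^2=\frac{\bv^\top\bSig_l\bv}{q_l''(0)}\le\frac{d_0}{b}\|\bv\|_2^2 .
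\end{equation}
For $\bv\in\mathcal C_\cS$, Assumptions \ref{as:data}(iii) and \ref{as:eigen} now give
\[
\bar Q(\bv)\ge\frac{\|\bv\|_2^2}{2d_0}-\frac{L_1}{\psi}\Big(\frac{d_0}{b}\Big)^{1+\alpha/2}\|\bv\|_2^{2+\alpha}.
\]
Choose $r_0$ so that the second term is at most half of the first.
\end{proof}

We use two standard inequalities \citep[Lemma~6.3, and (4.20) in the proof of Theorem~4.12]{ledoux1991}. Let $\sigma_k$ be independent uniform random signs, independent of all other variables. For independent bounded processes $X_k(\bv)$ with continuous paths on a compact set, symmetrization gives
\[
\E\exp\sup_{\bv}\sum_k\{\E X_k(\bv)-X_k(\bv)\}\le\E\exp\Big\{2\sup_{\bv}\sum_k\sigma_kX_k(\bv)\Big\}.
\]
For $1$-Lipschitz functions $\varphi_k$ with $\varphi_k(0)=0$, a bounded set $\mathcal T$ of vectors, and $a>0$, contraction gives
\[
\E\exp\Big\{a\sup_{\mathbf z\in\mathcal T}\sum_k\sigma_k\varphi_k(z_k)\Big\}\le\E\exp\Big\{a\sup_{\mathbf z\in\mathcal T}\sum_k\sigma_kz_k\Big\}.
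\]

\begin{lemma}\label{lem:dev}
Let $R>0$ and $U(R)=\sup_{\|\bv\|_1\le R}\{\bar Q(\bv)-Q(\bv)\}$. If $\lambda\ge20M\sqrt{\log(pN)/N}$, then each of the events
\[
U(R)>R\lambda/2\qquad\text{and}\qquad\|\nabla Q(\zero)\|_\infty>\lambda/2
\]
has probability at most $2/N$.
\end{lemma}

\begin{proof}
For a pair in node $l$, let $\varphi_{ij}(u)=l_{h_l}(\xi_{ij}-u)-l_{h_l}(\xi_{ij})$. This function is $1$-Lipschitz and vanishes at zero. Let $\pi$ be a choice of $\lfloor n/2\rfloor$ disjoint ordered pairs in each node, so that $\pi$ contains $N'=m\lfloor n/2\rfloor\ge N/3$ pairs. By symmetry, $N'Q(\bv)$ is the average over all $\pi$ of $\sum_{(i,j)\in\pi}\varphi_{ij}(\bd_{ij}^\top\bv)$. Each of these sums has independent terms.

Apply Jensen's inequality to the average, then symmetrization, and then contraction conditionally on the data. For $a>0$,
\begin{align*}
\E e^{aN'U(R)}
&\le\max_\pi\E\exp\Big\{2a\sup_{\|\bv\|_1\le R}\sum_{(i,j)\in\pi}\sigma_{ij}\varphi_{ij}(\bd_{ij}^\top\bv)\Big\}\\
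&\le\max_\pi\E\exp\Big\{2aR\Big\|\sum_{(i,j)\in\pi}\sigma_{ij}\bd_{ij}\Big\|_\infty\Big\}
\le2p\,e^{8N'a^2R^2M^2}.
\end{align*}
The last step sums over the $2p$ signed coordinates and uses $\|\bd_{ij}\|_\infty\le2M$ and $\cosh u\le e^{u^2/2}$. Markov's inequality with $a=\lambda/(32RM^2)$ bounds the first probability by $2p\exp\{-N\lambda^2/(384M^2)\}\le2/N$.

Since $\nabla\bar Q(\zero)=\zero$, we have $U(R)/R\to\|\nabla Q(\zero)\|_\infty$ as $R\downarrow0$. Fatou's lemma gives the second bound.
\end{proof}

Now take $c=r_0/(13d_0)$, $r=13d_0\sqrt s\,\lambda\le r_0$ and $R=4\sqrt s\,r$. With probability at least $1-4/N$, neither event in Lemma~\ref{lem:dev} occurs, and we assume this. Let $\bv$ lie on the segment from $\zero$ to $\bb_{\mathrm{opt}}-\bb^*$. By convexity and the optimality of $\bb_{\mathrm{opt}}$,
\[
-\tfrac\lambda2\|\bv\|_1\le Q(\bv)\le\lambda(\|\bb^*\|_1-\|\bb^*+\bv\|_1)\le\lambda(\|\bv_\cS\|_1-\|\bv_{\cS^c}\|_1).
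\]
Hence $\bv\in\mathcal C_\cS$, $\|\bv\|_1\le4\sqrt s\|\bv\|_2$ and $Q(\bv)\le\lambda\sqrt s\|\bv\|_2$. If the segment contained a point with $\|\bv\|_2=r$, Lemma~\ref{lem:curv} would give
\[
\frac{r^2}{4d_0}\le\bar Q(\bv)\le Q(\bv)+U(R)\le3\sqrt s\,\lambda r .
\]
This means $r\le12d_0\sqrt s\,\lambda$, contrary to the definition of $r$. Therefore $\|\bb_{\mathrm{opt}}-\bb^*\|_2<r$. Theorem~\ref{thm:linear} and the triangle inequality give \eqref{eq:main}. \qed

\begin{thebibliography}{99}

\bibitem[Alghunaim et~al.(2019)]{alghunaim2019}
S.~A. Alghunaim, K.~Yuan, and A.~H. Sayed.
A linearly convergent proximal gradient algorithm for decentralized optimization.
arXiv:1905.07996, 2019.

\bibitem[Belloni and Chernozhukov(2011)]{belloni2011}
A.~Belloni and V.~Chernozhukov.
$\ell_1$-penalized quantile regression in high-dimensional sparse models.
\emph{Annals of Statistics}, 39:82--130, 2011.

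\bibitem[Cai et~al.(2025)]{cai2025}
L.~Cai, X.~Guo, H.~Lian, and L.~Zhu.
Statistical inference for high-dimensional convoluted rank regression.
\emph{Journal of the American Statistical Association}, 2025. arXiv:2405.14652.

\bibitem[Chang et~al.(2015)]{chang2015}
T.-H. Chang, M.~Hong, and X.~Wang.
Multi-agent distributed optimization via inexact consensus ADMM.
\emph{IEEE Transactions on Signal Processing}, 63:482--497, 2015.

\bibitem[Chen et~al.(2025)]{chen2025}
C.~Chen, N.~Qiao, and L.~Zhu.
Efficient distributed learning over decentralized networks with convoluted support vector machine.
arXiv:2503.07563, 2025.

\bibitem[Cl\'emen\c{c}on et~al.(2008)]{clemencon2008}
S.~Cl\'emen\c{c}on, G.~Lugosi, and N.~Vayatis.
Ranking and empirical minimization of $U$-statistics.
\emph{Annals of Statistics}, 36:844--874, 2008.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
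\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Hoffman(1952)]{hoffman1952}
A.~J. Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

\bibitem[Latafat et~al.(2019)]{latafat2019}
P.~Latafat, N.~M. Freris, and P.~Patrinos.
A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization.
\emph{IEEE Transactions on Automatic Control}, 64:4050--4065, 2019.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Li et~al.(2026)]{li2026}
C.~Li, T.~Zhao, and X.~Yuan.
Distributed convolutional rank regression over decentralized networks.
arXiv:2607.23639, 2026.

\bibitem[Liu et~al.(2022)]{liu2022}
W.~Liu, X.~Mao, and X.~Zhang.
Fast and robust sparsity learning over networks: a decentralized surrogate median regression approach.
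arXiv:2202.05498, 2022.

\bibitem[Luo and Tseng(1992)]{luo1992}
Z.-Q. Luo and P.~Tseng.
On the linear convergence of descent methods for convex essentially smooth minimization.
\emph{SIAM Journal on Control and Optimization}, 30:408--425, 1992.

\bibitem[Shi et~al.(2014)]{shi2014}
W.~Shi, Q.~Ling, K.~Yuan, G.~Wu, and W.~Yin.
On the linear convergence of the ADMM in decentralized consensus optimization.
\emph{IEEE Transactions on Signal Processing}, 62:1750--1761, 2014.

\bibitem[van~de Geer(2008)]{vandegeer2008}
S.~A. van~de Geer.
High-dimensional generalized linear models and the lasso.
\emph{Annals of Statistics}, 36:614--645, 2008.

\bibitem[Wang et~al.(2020)]{wang2020}
L.~Wang, B.~Peng, J.~Bradic, R.~Li, and Y.~Wu.
A tuning-free robust and efficient approach to high-dimensional regression.
\emph{Journal of the American Statistical Association}, 115:1700--1714, 2020.

\bibitem[Yuan and Xiao(2026)]{yuan2026}
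T.~Yuan and X.~Xiao.
Linear convergence rate analysis of Proximal-Tracking for nonsmooth distributed optimization.
arXiv:2609.27400, 2026.

\bibitem[Zhou et~al.(2024)]{zhou2024}
L.~Zhou, B.~Wang, and H.~Zou.
Sparse convoluted rank regression in high dimensions.
\emph{Journal of the American Statistical Association}, 119:1500--1512, 2024.

\end{thebibliography}

\end{document}
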